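\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\iprod}[2]{\langle #1,#2 \rangle}

\begin{document}
\title{The refined \v{S}id\'ak--Khatri inequality\\ for $\ell_p$-norms and planar norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the refined \v{S}id\'ak--Khatri inequality of Assouline, Chor and Sadovsky from Gaussian variables to Gaussian vectors in two cases: vectors with independent coordinates in an $\ell_p$-norm, $2\le p\le\infty$, and two-dimensional vectors in any norm. The correlations between different vectors are arbitrary. The first case follows from a monotonicity property of the densities $\exp(-\sum|x_i/\sigma_i|^q)$ conditioned on $\ell_p$-balls, which for $2\le p<\infty$ holds in all dimensions exactly when $q\le p$. We also show that the extension is false for general norms.
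\end{abstract}

\section{Introduction}

The inequality of \v{S}id\'ak \cite{sidak} and Khatri \cite{khatri} states that, for zero-mean jointly Gaussian real variables $X_1,\dots,X_n$, the ratio
\[
\frac{\Pr(|X_i|\le c_i\ \forall i\in[n])}{\prod_{i=1}^n\Pr(|X_i|\le c_i)}
\]
is at least $1$. Assouline, Chor and Sadovsky \cite{ACS} refined it by showing that this ratio is non-increasing in every $c_i$. By Royen's Gaussian correlation inequality \cite{royen}, the lower bound $1$ persists when the $X_i$ are vectors and the absolute values are replaced by norms. This note concerns the question of whether the refinement persists too.

Let $X$ be a zero-mean Gaussian vector in $(\RR^d,\|\cdot\|)$. We call $X$ \emph{admissible} if at least one of the following holds:
\begin{itemize}
\item[(a)] the coordinates of $X$ are independent, with any variances, and $\|\cdot\|$ is the $\ell_p$-norm for some $p\in[2,\infty]$;
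\item[(b)] $d\le2$, with any covariance and any norm.
\end{itemize}

\begin{thm}[Refined \v{S}id\'ak--Khatri inequality for vectors]\label{thm:main}
Let $X_1,\dots,X_n$ be zero-mean jointly Gaussian vectors, each in its own finite-dimensional normed space, and assume that $X_1$ is admissible. Then for all $c_1,\dots,c_n>0$ and $a\in(0,\infty]$,
\begin{equation}\label{eq:main}
\begin{split}
&\Pr(\|X_1\|\le c_1+a)\,\Pr(\|X_i\|\le c_i\ \forall i\in[n])\\
&\quad\ge\Pr(\|X_1\|\le c_1)\,\Pr(\|X_1\|\le c_1+a,\ \|X_i\|\le c_i\ \forall i\ge2).
\end{split}
\end{equation}
Consequently, the ratio
\[
\frac{\Pr(\|X_i\|\le c_i\ \forall i\in[n])}{\prod_{i=1}^n\Pr(\|X_i\|\le c_i)}
\]
is non-increasing in $c_j$ for every $j$ such that $X_j$ is admissible.
\end{thm}

Nothing is assumed about the correlations between different vectors. The one-dimensional case is Theorem~1 of \cite{ACS}, and iterating that result gives (a) for $p=\infty$. For $p=2$, independence can always be arranged by a rotation. Case (b) also gives information about ordinary rectangles: for real variables, the probability of $\{|X_i|\le c_i\ \forall i\ge3\}$, conditioned on $\{|X_1|\le tc_1,\ |X_2|\le tc_2\}$, is non-increasing in $t$.

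The closest result for general norms is due to Milman, Nakamura and Tsuji \cite{MNT}. Confirming a conjecture of Tehranchi \cite{tehranchi}, they proved that the standard Gaussian measure $\gamma_d$ satisfies
\begin{equation}\label{eq:MNT}
\gamma_d(K+T)\,\gamma_d(K\cap T)\ge\gamma_d(K)\,\gamma_d(T)
\end{equation}
for origin-symmetric convex $K,T\subseteq\RR^d$. This yields \eqref{eq:main} for every norm, but with $2c_1+a$ instead of $c_1+a$ in the first factor. The resulting inequality does not become an equality as $a\to0$, and gives no monotonicity. Theorem~\ref{thm:main} removes this loss for admissible vectors.

The proofs are geometric. For a probability measure $\mu$ on $\RR^d$ with positive density and an origin-symmetric convex body $T$, we say that the pair $(\mu,T)$ is \emph{monotone} if
\[
t\longmapsto\frac{\mu(K\cap tT)}{\mu(tT)}
\]
is non-increasing on $(0,\infty)$ for every origin-symmetric convex set $K$. Case (a) comes from the next theorem, which is not limited to Gaussian measures. We write $B_p^d$ for the unit ball of $\ell_p^d$.

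\begin{thm}\label{thm:lp}
Let $1\le p\le\infty$, and let $\mu$ be the probability measure on $\RR^d$ with density proportional to $\exp\big(-\sum_{i=1}^d|x_i/\sigma_i|^{q_i}\big)$, where $\sigma_i,q_i\in(0,\infty)$. If $q_i\le p$ for all $i$, then $(\mu,B_p^d)$ is monotone.
\end{thm}

For $2\le p<\infty$ the range of exponents is sharp: Example~\ref{ex:sharp} shows that the conclusion fails in the plane whenever $q_1=q_2>p$. Case (b) comes from the following.

\begin{thm}\label{thm:plane}
The pair $(\gamma_2,T)$ is monotone for every origin-symmetric convex body $T\subset\RR^2$.
\end{thm}

Some hypothesis on $X_1$ is necessary. Without one, \eqref{eq:main} can fail by an arbitrarily large factor.

\begin{prop}\label{prop:fail}
For all $t>1$ and $\eta>0$ there are a real variable $X_0$ and a vector $X_1$ in a finite-dimensional normed space, zero-mean and jointly Gaussian, such that
\[
\Pr\big(|X_0|\le1\ \big|\ \|X_1\|\le1\big)<\eta,\qquad
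\Pr\big(|X_0|\le1\ \big|\ \|X_1\|\le t\big)>1-\eta .
\]
One may take $X_1$ with independent coordinates and an unconditional norm. Alternatively, allowing dependent coordinates, one may take the $\ell_p$-norm for $p=\infty$ or for all sufficiently large $p$.
\end{prop}

For Gaussian measures, our method does not reach $1\le p<2$ in dimension three or more. We leave this case open.

\begin{conj}
In condition (a), the range $p\in[2,\infty]$ may be replaced by $p\in[1,\infty]$.
\end{conj}

\section{Background}

We write $[n]=\{1,\dots,n\}$, denote the Euclidean norm by $|\cdot|$, and let $\varphi$ be the standard Gaussian density on $\RR$. A gamma variable with shape $u>0$ and rate $b>0$ has density proportional to $y^{u-1}e^{-by}$ on $(0,\infty)$. We use Pr\'ekopa's theorem \cite{prekopa}, that marginals of log-concave functions are log-concave, and the fact that a differentiable even log-concave function satisfies $\iprod{x}{\nabla f(x)}\le0$.

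The case $a=\infty$ of \eqref{eq:main} is the Gaussian correlation inequality. It was proved by Harg\'e \cite{harge} when one of the sets is an ellipsoid, and by Royen \cite{royen} in general. Eskenazis, Nayar and Tkocz \cite{ENT} extended it to products of Gaussian mixtures, which include the measures of Theorem~\ref{thm:lp} with $q_i\le2$. Nakamura and Tsuji \cite{NT} replaced symmetry by a condition on barycenters, and Courtade \cite{courtade} obtained an entropic form. Inequality \eqref{eq:MNT} was extended to different covariances and to Gaussian mixtures in \cite{MNT2}. We do not use any of these results.

In the terminology of peakedness, $(\mu,T)$ is monotone if $\mu(\cdot\,|\,tT)$ becomes less peaked as $t$ grows. For cubes and products of symmetric unimodal measures, this follows from Kanter's theorem \cite{kanter} that the peakedness order of symmetric unimodal measures passes to products. For finite $p$ the conditioned measure is not a product. Theorem~\ref{thm:lp} is then closer in spirit to Efron's theorem \cite{efron} on independent variables conditioned on their sum. That theorem, however, requires log-concave summands and coordinatewise monotone test functions, and we have neither.

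The main outside tool is Bondesson's theorem that powers of gamma variables with exponent at least one are generalized gamma convolutions.

\begin{thm}[\cite{bondesson79}; see also {\cite[Chapter 5]{bondesson}}]\label{thm:B}
Let $\beta>0$ and $0<\theta\le1$, and let $Y$ have density proportional to $y^{\beta-1}e^{-y^\theta}$ on $(0,\infty)$. Then there are $\delta\ge0$ and a measure $U$ on $(0,\infty)$ such that
\[
\EE e^{-\lambda Y}=\exp\Big(-\delta\lambda-\int\log(1+\lambda/b)\,U(db)\Big),\qquad\lambda\ge0 .
\]
\end{thm}

We need it in the following standard form.

\begin{lem}\label{lem:approx}
The variable $Y$ of Theorem~\ref{thm:B} is a limit in distribution of finite sums of independent gamma variables whose shapes add up to exactly $\beta$.
\end{lem}

\begin{proof}
As $\lambda\to\infty$ we have $\EE e^{-\lambda Y}\sim C\lambda^{-\beta}$. Hence $\delta=0$ and
\[
\int\frac{\log(1+\lambda/b)}{\log\lambda}\,U(db)\longrightarrow\beta .
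\]
The integrand tends to $1$, so $U$ is finite by Fatou's lemma. For $\lambda\ge e$ the integrand is at most $1+\log(1+1/b)$, so dominated convergence shows that $U$ has total mass $\beta$.

Let $U_N$ be the image of $U$ under $b\mapsto\min\{N,\lceil Nb\rceil/N\}$. It has finite support and mass $\beta$. Replacing $U$ by $U_N$ gives the Laplace transform of a sum of the required kind, whose rates are the atoms of $U_N$ and whose shapes are their masses. The image of $b$ is at least $\min\{b,1\}$ and tends to $b$, so these transforms converge to that of $Y$ by dominated convergence.
\end{proof}

The passage from geometry to probability is the usual conditioning argument, as in \cite{giannopoulos,ACS}.

\begin{prop}\label{prop:transfer}
Theorems~\ref{thm:lp} and~\ref{thm:plane} imply Theorem~\ref{thm:main}.
\end{prop}

\begin{proof}
If $X_1=0$ there is nothing to prove. Otherwise we find a non-degenerate Gaussian vector $Z$ with law $\mu$, and a monotone pair $(\mu,T)$, such that $\{\|X_1\|\le t\}=\{Z\in tT\}$. In case (a), let $Z$ consist of the coordinates of $X_1$ with positive variance, and use Theorem~\ref{thm:lp} with $q_i=2$. In case (b), write $X_1=BZ$ with $B$ injective and $Z$ standard Gaussian, and let $T=\{z:\|Bz\|\le1\}$. Then use Theorem~\ref{thm:plane} if $Z$ is two-dimensional and Theorem~\ref{thm:lp} if it is one-dimensional.

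Write $(X_2,\dots,X_n)=AZ+Z'$, with $A$ linear and $Z'$ a zero-mean Gaussian vector independent of $Z$. Let $C$ be the product of the balls of radii $c_2,\dots,c_n$. The function $f(z)=\Pr(Az+Z'\in C)$ is even and log-concave, so its superlevel sets are origin-symmetric and convex. Therefore
\[
\Pr\big(\|X_i\|\le c_i\ \forall i\ge2\ \big|\ \|X_1\|\le t\big)
=\int_0^1\frac{\mu(\{f>s\}\cap tT)}{\mu(tT)}\,ds
\]
is non-increasing in $t$. Comparing $t=c_1$ with $t=c_1+a$ gives \eqref{eq:main}, where $a=\infty$ is obtained as a limit. The statement about the ratio follows by relabeling.
\end{proof}

\section{Proofs}

\subsection{Monotonicity for $\ell_p$-balls}

Fix $p\in[1,\infty)$ and put $\psi(x)=\sum_i|x_i|^p$. We say that a random vector $X$ in $\RR^d$ is \emph{of finite type} if
\[
X_i=\varepsilon_i\Big(\sum_\alpha Y_{i\alpha}\Big)^{1/p},\qquad i\in[d],
\]
where the sums are finite, the $\varepsilon_i$ are uniform signs, $Y_{i\alpha}$ is gamma with shape $u_{i\alpha}$ and rate $b_{i\alpha}$, all these variables are independent, and $\sum_\alpha u_{i\alpha}=1/p$ for each $i$. Set
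\begin{equation}\label{eq:D}
D_{i\alpha}=\frac{Y_{i\alpha}}{|X_i|^p},\qquad a_i=\sum_\alpha D_{i\alpha}b_{i\alpha}.
\end{equation}
The change of variables $Y_{i\alpha}=yD_{i\alpha}$ shows that, given $D=(D_{i\alpha})$, the variables $|X_i|^p$ are independent and gamma, with shape $1/p$ and rates $a_i$. (This is the familiar link between gamma convolutions and Dirichlet means; see \cite{JRY}.) Equivalently,
\begin{equation}\label{eq:conditional}
\text{given $D$, the density of $X$ is proportional to }e^{-\sum_ia_i|x_i|^p}.
\end{equation}
Each $a_i$ lies between the smallest and the largest rate, so $X$ has a continuous positive density $w$.

For continuous $f:\RR^d\to\RR$ let
\[
G_f(r)=\EE\big[f(X)\one_{\{\psi(X)\le r\}}\big].
\]
By polar integration, $G_f$ has on $(0,\infty)$ the continuous derivative
\begin{equation}\label{eq:polar}
g_f(r)=r^{d/p-1}\int_{\{\psi=1\}}f(r^{1/p}\theta)\,w(r^{1/p}\theta)\,\kappa(d\theta),
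\end{equation}
where $\kappa$ is a constant multiple of the cone measure. Finally, put
\[
k(s)=\sum_{i,\alpha}u_{i\alpha}e^{-b_{i\alpha}s},
\]
and note that $k'<0$.

\begin{lem}\label{lem:volterra}
Let $X$ be of finite type, and let $f$ be smooth, positive, even and log-concave. Then for all $r>0$,
\begin{equation}\label{eq:volterra}
r\,g_f(r)\le\int_0^rk(r-s)\,g_f(s)\,ds ,
\end{equation}
with equality when $f\equiv1$.
\end{lem}

The equality for $f\equiv1$ is the classical integral equation of a self-decomposable density, which underlies the study of the shape of such densities in \cite{SY}. What we add is that an even log-concave weight turns it into an inequality. We first deduce the theorem and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Assume first that $p<\infty$. Let $X$ be of finite type, and let $f$ be bounded, as in Lemma~\ref{lem:volterra}, and with $\nabla^2f(0)$ negative definite. We claim that $R=G_f/G_1$ is decreasing.

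By \eqref{eq:polar} and Taylor's formula, there are $C,c>0$ such that, as $r\to0$,
\[
g_1(r)\sim Cr^{d/p-1},\qquad \frac{g_f(r)}{g_1(r)}=f(0)-c\,r^{2/p}+o(r^{2/p}).
\]
Integration gives $R(r)=f(0)-\frac{d}{d+2}\,c\,r^{2/p}+o(r^{2/p})$. Since $R'=\frac{g_1}{G_1}\big(\frac{g_f}{g_1}-R\big)$, it follows that $R'<0$ near $0$.

Suppose that $R'$ vanishes somewhere, and let $r_0>0$ be its first zero. The function
\[
H=G_f-R(r_0)G_1=(R-R(r_0))\,G_1
\]
is positive on $(0,r_0)$, and $H(0)=H(r_0)=H'(r_0)=0$. By both parts of Lemma~\ref{lem:volterra} and integration by parts,
\[
0=r_0H'(r_0)\le\int_0^{r_0}k(r_0-s)H'(s)\,ds=\int_0^{r_0}k'(r_0-s)H(s)\,ds<0 .
\]
This contradiction proves the claim.

Now let $X$ have law $\mu$. The variable $|X_i/\sigma_i|^p$ has density proportional to $y^{1/p-1}\exp(-y^{q_i/p})$, and $q_i/p\le1$. By Lemma~\ref{lem:approx}, $X$ is a limit in distribution of vectors of finite type. The function $f$ is bounded and continuous and the boundary of $tB_p^d$ is $\mu$-null, so
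\begin{equation}\label{eq:fratio}
t\longmapsto\frac1{\mu(tB_p^d)}\int_{tB_p^d}f\,d\mu\quad\text{is non-increasing.}
\end{equation}

Let $K$ be origin-symmetric and convex. We may assume that it has non-empty interior. With $Z$ standard Gaussian, the functions
\[
f_\epsilon(x)=e^{-\epsilon|x|^2}\Pr(x+\epsilon Z\in K)
\]
satisfy all our assumptions on $f$, are bounded by $1$, and tend to $\one_K$ almost everywhere as $\epsilon\to0$. Thus \eqref{eq:fratio} holds for $f=\one_K$. The case $p=\infty$ follows by letting $p\to\infty$.
\end{proof}

The proof of Lemma~\ref{lem:volterra} leads to the integral of $\nabla f$ against a vector field that contracts the coordinates at different speeds. The integrand has no fixed sign, because $K$ need not be unconditional. The next lemma overcomes this by splitting the field into pieces that are radial in coordinate subspaces. The splitting comes from the usual graphical coupling by a single Poisson process.

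\begin{lem}\label{lem:field}
Let $f$ be smooth, positive, even and log-concave on $\RR^d$. For $i\in[d]$ let $a_i>0$, let $\lambda_i:[0,\infty)\to[0,a_i]$ be non-increasing, and put $h_i(s)=\exp(-\int_0^s\lambda_i)$. Then for every $r>0$,
\begin{equation}\label{eq:field}
\int_{\{\psi\le r\}}\ \sum_{i=1}^dh_i\big(r-\psi(x)\big)\,x_i\,\partial_if(x)\ e^{-\sum_ja_j|x_j|^p}\,dx\le0 .
\end{equation}
\end{lem}

\begin{proof}
Let $\Pi$ be a Poisson process on $(0,\infty)^2$ with Lebesgue intensity. For $s\ge0$, let $I(s)$ be the set of $i\in[d]$ for which $\Pi$ has no point $(\tau,v)$ with $\tau\le s$ and $v<\lambda_i(\tau)$. For $I\subseteq[d]$ put $\omega_I(s)=\Pr(I(s)=I)$. Then
\begin{equation}\label{eq:split}
h_i(s)=\Pr(i\in I(s))=\sum_{I\ni i}\omega_I(s).
\end{equation}
For a non-empty proper subset $I$ of $[d]$ let $\Lambda_I=\min_{j\notin I}a_j$. We claim that
\begin{equation}\label{eq:omega}
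s\longmapsto e^{\Lambda_Is}\omega_I(s)\quad\text{is non-decreasing.}
\end{equation}

Let $s<s'$. We may assume that $\omega_I(s)>0$. Take a configuration with $I(s)=I$ and an index $j\notin I$. The configuration contains a point $(\tau,v)$ with $\tau\le s$ and $v<\lambda_j(\tau)$, and this point satisfies $v\ge\lambda_i(\tau)$ for all $i\in I$. As $\lambda_i$ is non-increasing,
\[
\lambda_i(\tau')\le\lambda_i(\tau)<\lambda_j(\tau)\le a_j\qquad(i\in I,\ \tau'\ge s).
\]
Hence $\lambda_i\le\Lambda_I$ on $[s,\infty)$ for all $i\in I$. It follows that $I(s')=I$ whenever $I(s)=I$ and $\Pi$ has no point in $(s,s']\times(0,\Lambda_I)$. These two events are independent, so $\omega_I(s')\ge\omega_I(s)e^{-\Lambda_I(s'-s)}$, which is \eqref{eq:omega}.

By \eqref{eq:split}, the left-hand side of \eqref{eq:field} is the sum, over non-empty $I\subseteq[d]$, of
\begin{equation}\label{eq:piece}
\int_{\{\psi\le r\}}\omega_I\big(r-\psi(x)\big)\Big(\sum_{i\in I}x_i\,\partial_if(x)\Big)e^{-\sum_ja_j|x_j|^p}\,dx .
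\end{equation}
For $I=[d]$ the integrand is non-positive. For any other $I$, write $x=(y,z)$, where $y$ collects the coordinates in $I$. If $\chi(z)$ is even, log-concave and compactly supported, then $y\mapsto\int f(y,z)\chi(z)\,dz$ is smooth, even and log-concave. Consequently,
\begin{equation}\label{eq:prekopa}
\int\iprod{y}{\nabla_yf(y,z)}\,\chi(z)\,dz\le0\qquad\text{for every }y .
\end{equation}

Fix $y$ with $L:=r-\sum_{i\in I}|y_i|^p>0$, and put $s(z)=L-\sum_{j\notin I}|z_j|^p$. Up to a positive factor depending only on $y$, the weight multiplying $\iprod{y}{\nabla_yf}$ in \eqref{eq:piece} equals
\[
\Big[\one_{\{s(z)\ge0\}}\,e^{\Lambda_Is(z)}\,\omega_I(s(z))\Big]\cdot
\exp\Big(-\sum_{j\notin I}(a_j-\Lambda_I)|z_j|^p\Big).
\]
By \eqref{eq:omega}, the bracket is a bounded non-increasing function of $\|z\|_p$ with compact support. It is therefore a positive mixture of indicators of centered $\ell_p$-balls. The second factor is even and log-concave, since $a_j\ge\Lambda_I$ and $p\ge1$. So the weight is a positive mixture of functions $\chi$ to which \eqref{eq:prekopa} applies. Integrating first in $z$ shows that \eqref{eq:piece} is non-positive.
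\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volterra}]
Let $Y$ be gamma with shape $u$ and rate $b$. Let $\zeta$ be continuous on $[0,\infty)$ with bounded support, and let $F$ be $C^1$ on $(0,\infty)$, with $F(y)$ and $yF'(y)$ bounded near $0$. Then
\begin{equation}\label{eq:gamma}
\EE\big[YF(Y)\zeta(Y)\big]=\EE\Big[\big(uF(Y)+YF'(Y)\big)\int_0^\infty e^{-bs}\zeta(Y+s)\,ds\Big].
\end{equation}
Indeed, up to the normalizing constant of the density, the right-hand side is
\[
\int_0^\infty\big(y^uF(y)\big)'\int_y^\infty e^{-b\tau}\zeta(\tau)\,d\tau\,dy ,
\]
and \eqref{eq:gamma} follows by integration by parts.

Put $S=\psi(X)=\sum_{i,\alpha}Y_{i\alpha}$, and let $\eta\ge0$ be continuous with compact support in $(0,\infty)$. We apply \eqref{eq:gamma} to $Y_{i\alpha}$, with the other variables fixed, $F=f(X)$ and $\zeta=\eta(S)$. By the chain rule,
\[
Y_{i\alpha}\frac{\partial}{\partial Y_{i\alpha}}f(X)=\frac1p\,D_{i\alpha}\,X_i\,\partial_if(X).
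\]
Summing over $i$ and $\alpha$ and substituting $r=S+s$, we get
\begin{equation}\label{eq:weak}
\begin{split}
&\int_0^\infty\eta(r)\Big(r\,g_f(r)-\int_0^rk(r-s)g_f(s)\,ds\Big)dr\\
&\qquad=\frac1p\int_0^\infty\eta(r)\,\EE\Big[\one_{\{S\le r\}}\sum_{i=1}^dh_i(r-S)\,X_i\,\partial_if(X)\Big]dr,
\end{split}
\end{equation}
where $h_i(s)=\sum_\alpha D_{i\alpha}e^{-b_{i\alpha}s}$.

Condition on $D$. Each $h_i$ is then a fixed decreasing log-convex function with $h_i(0)=1$. Thus $\lambda_i=-h_i'/h_i$ is positive and non-increasing, and $\lambda_i(0)=a_i$ by \eqref{eq:D}. By \eqref{eq:conditional} and Lemma~\ref{lem:field}, the expectation in \eqref{eq:weak} is non-positive for every $r$. It vanishes when $f\equiv1$. Since $\eta\ge0$ is arbitrary and both sides of \eqref{eq:volterra} are continuous in $r$, the lemma follows.
\end{proof}

\begin{rem}
The specific form of $\mu$ entered only through Lemma~\ref{lem:approx}. For finite $p$, the proof applies to every measure with a positive density that is a limit in distribution of laws of finite type.
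\end{rem}

\subsection{Monotonicity in the plane}

Let $T\subset\RR^2$ be an origin-symmetric convex body with $C^2$ boundary of positive curvature and outer unit normal $n$. Let $\mu_T=\gamma_2(\cdot\,|\,T)$, and let $\sigma_T$ be the probability measure on $\partial T$ whose density with respect to arc length is proportional to $\iprod{z}{n(z)}e^{-|z|^2/2}$. The theorem reduces to a statement about half-planes.

\begin{lem}\label{lem:half}
If $W$ is an open half-plane that does not contain the origin, then $\mu_T(W)\le\sigma_T(W)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
By approximation we may assume that $T$ is as above and that $K$ is closed. Polar coordinates show that $t\mapsto\gamma_2(K\cap tT)$ is locally absolutely continuous, and that for almost every $t$,
\[
\frac{d}{dt}\gamma_2(K\cap tT)=\sigma_{tT}(K)\,\frac{d}{dt}\gamma_2(tT).
\]
It therefore suffices to show that $\sigma_T(K)\le\mu_T(K)$ for every such $T$. We may assume that $\sigma_T(K)>0$.

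The set $\partial T\setminus K$ is a union of at most countably many disjoint open arcs $A_j$ with endpoints in $K$. Since $K\cap\partial T$ contains at least two pairs of antipodal points, each arc subtends an angle smaller than $\pi$ at the origin. Let $W_j$ be the open half-plane that is bounded by the line through the endpoints of $A_j$ and does not contain the origin. Then $W_j\cap\partial T=A_j$.

If $z\in T\setminus K$, the ray from the origin through $z$ meets $\partial T$ outside $K$, hence in some $A_j$. The triangle spanned by the origin and the endpoints of $A_j$ lies in $K$, so $z\in W_j$. By Lemma~\ref{lem:half},
\[
1-\mu_T(K)\le\sum_j\mu_T(W_j)\le\sum_j\sigma_T(W_j)=1-\sigma_T(K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
After a rotation, $W=\{(x,y):x>b\}$ with $b\ge0$. Write
\[
T=\{(x,y):\ |x|\le x_0,\ -v(x)\le y\le u(x)\},
\]
where $u$ is concave and $v(x)=u(-x)$. Put $U=u-xu'$ and $V=v-xv'$. On the half-plane $\{u+v>0\}$ define $\ell(u,v)=\log\gamma_1([-v,u])$, so that $\ell_u=\varphi(u)e^{-\ell}$ and $\ell_v=\varphi(v)e^{-\ell}$.

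The first marginals of $\mu_T$ and $\sigma_T$ have even densities, proportional to $\varphi(x)e^{\ell}$ and $\varphi(x)(U\varphi(u)+V\varphi(v))$ respectively. Their ratio is proportional to
\[
J(x)=U\ell_u+V\ell_v .
\]
It suffices to prove that $J$ is non-decreasing on $(0,x_0)$.

By Pr\'ekopa's theorem, the matrix
\[
M=-\nabla^2\ell=\begin{pmatrix}\ell_u(\ell_u+u)&\ell_u\ell_v\\ \ell_u\ell_v&\ell_v(\ell_v+v)\end{pmatrix}
\]
is positive semi-definite. For $x>0$ we have $U'=-xu''\ge0$ and $V'=-xv''\ge0$. Since $xu'=u-U$ and $xv'=v-V$, this gives
\[
xJ'\ge\iprod{M(U,V)}{(U-u,\,V-v)} .
\]
Put $m=(u+v)/2>0$, $c=(u-v)/2$ and $\xi=(U-m,V-m)$. By concavity, $v(x)=u(-x)\le u(x)-2xu'(x)=2U-u$, so $U\ge m$. In the same way $V\ge m$. We have $(U,V)=\xi+m(1,1)$ and $(U-u,V-v)=\xi-c(1,-1)$. Regarding $\ell$ also as a function of $(m,c)$, we obtain
\begin{equation}\label{eq:three}
xJ'\ge\iprod{M\xi}{\xi}+\iprod{\xi}{M(v,u)}+mc\,\partial_m\partial_c\ell .
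\end{equation}
The first term is non-negative.

For the second term, $M(v,u)=\Delta\,(\ell_u,\ell_v)$ with $\Delta=v\ell_u+u\ell_v+uv$. As $\xi$ has non-negative entries, we need only $\Delta\ge0$. This is clear if $u,v\ge0$. Suppose that $v<0$, so that $u>0$. The mean of $\gamma_1$ conditioned on $[-v,u]$ equals $\ell_v-\ell_u$ and is at least $-v$. Hence $\Delta=v\ell_u+u(\ell_v+v)\ge(u+v)\ell_u\ge0$. The case $u<0$ is symmetric.

For the third term, $e^\ell=2e^{-c^2/2}\int_0^m\cosh(cy)\varphi(y)\,dy$, and therefore
\[
c\,\partial_c\ell=-c^2+\frac{\int_0^mcy\tanh(cy)\,\cosh(cy)\varphi(y)\,dy}{\int_0^m\cosh(cy)\varphi(y)\,dy}.
\]
The fraction is a weighted average over $[0,m]$ of the non-decreasing function $y\mapsto cy\tanh(cy)$, so it is non-decreasing in $m$. Thus all three terms in \eqref{eq:three} are non-negative.
\end{proof}

\subsection{Counterexamples}

We first show that the range of exponents in Theorem~\ref{thm:lp} is sharp for $2\le p<\infty$.

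\begin{exm}\label{ex:sharp}
Let $1\le p<\infty$ and $q>\max\{p,2\}$, and let $\mu$ have density $w$ proportional to $e^{-|x_1|^q-|x_2|^q}$ on $\RR^2$. Then $(\mu,B_p^2)$ is not monotone.

To see this, let $E$ be the line $\{x_1=x_2\}$, and put
\[
N(t)=\mu(tB_p^2),\qquad N_E(t)=\int_{E\cap tB_p^2}w ,
\]
the last integral being taken with respect to length. On $\partial B_p^2$ we have $|x_1|^q+|x_2|^q=s^{q/p}+(1-s)^{q/p}$ with $s=|x_1|^p$. Since $q>p$, the minimum $v_0$ is attained only on the diagonals and is non-degenerate. Polar coordinates and Laplace's method give, as $t\to\infty$,
\[
N'(t)=O\big(t^{1-q/2}e^{-v_0t^q}\big),\qquad\text{while}\qquad N_E'(t)=Ce^{-v_0t^q}
\]
for a constant $C>0$. Both $N$ and $N_E$ have finite positive limits, and $q>2$. Hence $N_E'/N_E>N'/N$ for large $t$, so $N_E(t_1)/N(t_1)<N_E(t_2)/N(t_2)$ for some $t_1<t_2$. If $K_\epsilon$ is the symmetric strip of width $\epsilon$ around $E$, then $\mu(K_\epsilon\cap tB_p^2)/\epsilon\to N_E(t)$ as $\epsilon\to0$. So $K_\epsilon$ violates monotonicity for small $\epsilon$.
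\end{exm}

In the last construction, raising the threshold releases many coordinates, and these in turn force one other coordinate to be small.

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $W$, $Z$, $Y$ be independent zero-mean Gaussian vectors in $\RR$, $\RR^k$, $\RR^N$, with covariances $1$, $I_k$, $I_N/N$. Put $\epsilon=1-1/t$ and $X=(W,Z,Y)$, and consider the unconditional norm
\[
\|(w,z,y)\|=\max\{|w|+|z|,\ \epsilon|z|+|y|\}.
\]
For $c>1$ let $A_c=\{|W|+|Z|\le c,\ \epsilon|Z|\le c-1\}$. When $c\ge t$, the second constraint follows from the first. We choose parameters $b,k,c,N$ in this order.

Choose $b>0$ such that $\Pr\big(|W|\le b\ \big|\ |W|\le1\big)<\eta$.

Given $A_t$, the density of $W$ is proportional to $\varphi(w)\Pr(|Z|\le t-|w|)$. After normalization by a constant, this lies between $e^{-t^2}(1-|w|/t)_+^k$ and $(1-|w|/t)_+^k$. It therefore concentrates at $0$ as $k\to\infty$. Fix $k$ such that $\Pr(|W|\le b\mid A_t)>1-\eta$.

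With $\delta=(c-1)/\epsilon$ we have
\[
\{|W|\le c-\delta,\ |Z|\le\delta\}\subseteq A_c\subseteq\{|W|\le c,\ |Z|\le\delta\}.
\]
So $\Pr(|W|\le b\mid A_c)\to\Pr\big(|W|\le b\ \big|\ |W|\le1\big)$ as $c\downarrow1$. Fix $c>1$ so close to $1$ that
\[
\Pr(|W|\le b\mid A_c)<\eta,\qquad\Pr(|W|\le b\mid A_{tc})>1-\eta .
\]

Finally, $|Y|\to1$ in probability as $N\to\infty$. Hence, for each $c'>1$, the symmetric difference of $\{\|X\|\le c'\}$ and $A_{c'}$ has probability tending to $0$. For large $N$, the pair $X_0=W/b$, $X_1=X/c$ has the required properties, and $X_1$ has independent coordinates.

The two strict inequalities are preserved if the norm is replaced by a sufficiently close norm of the form $\max_j|L_j(x)|$, with finitely many linear functionals $L_j$. They are then also preserved if this norm is replaced by $(\sum_j|L_j(x)|^p)^{1/p}$ with $p$ large. The Gaussian vector $(L_j(X/c))_j$ gives the last assertion.
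\end{proof}

\end{document}
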